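\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sI}{\sigma_I}
\newcommand{\sO}{\sigma_O}
\newcommand{\MI}{\mathcal I}
\newcommand{\KL}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{Signaling through an ideal solution with arbitrary machines: the cost of sending a message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cells communicate by releasing molecules that diffuse to a target. For weak signals, Bryant and Machta found a cost of order $(r^2/\sI\sO)\,k_BT$ per bit, where $\sI,\sO$ are the sizes of the sender and receiver and $r$ is their separation. Here we minimize the cost over all mechanisms. The molecules are independent random walkers, initially stationary, and the machines that handle them may perform any local operation allowed by the second law. For a well separated sender and receiver in three dimensions, at background density $\rho\ge 1/\sO r^2$, we determine the minimum cost of a message of every length, up to absolute constants. The weak-signal law binds all machines for messages of up to about $\rho\sI^2\sO$ nats. The cost stays quadratic in $r$ up to about $\rho\sO r^2$ nats, and is linear in $r$ for much longer messages. For any geometry, any finite set of relays and any deadline, we also prove a lower bound on the cost per bit, given by an explicit recursion in first-passage probabilities. It is attained in the limit of long messages and many dilute species. In that limit the cost along a line of widely spaced relays grows only logarithmically with the number of hops.
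\end{abstract}

\maketitle

\section{Background}

Living systems pay heavily to move information. Measured costs reach $10^4$ molecules of ATP per bit and more~\cite{laughlin}, although communication as such requires no dissipation~\cite{landauer}. An explanation of such costs must therefore involve the medium through which the signal travels.

Bryant and Machta~\cite{bm} made this idea quantitative. For diffusion in three dimensions, over distances shorter than the diffusion length, they obtained
\begin{equation}\label{eq:bm}
\frac{4\ln2}{\pi}\,\frac{r^2}{\sI\sO}\qquad(k_BT/\text{bit}).
\end{equation}
This is about $10^4\,k_BT$ for two protein complexes a micron apart. They proposed it as a lower bound that does not depend on the molecular mechanism powering the channel. Their derivation assumes weak signals, equilibrium noise and a fixed linear readout, and they left relays as an open direction.

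Real machines need not respect these assumptions. A sender can release large bursts and take back the molecules that return. A receiver can absorb molecules, recover their free energy and reply. A sender can even signal by modulating thermal noise~\cite{johnson}. To know what the medium itself demands, one must minimize over all such strategies.

Other work has treated particular classes of mechanism. Eckford et al.~\cite{eckford} found a cost of $k_BT$ per nat when molecules are transported without loss. Entropy production has been analyzed for copying devices~\cite{tasnim}, for channels that switch between steady states~\cite{freitas}, and for chemical waves~\cite{luo}. These results do not give the minimum cost as a function of geometry when the machines are unrestricted.

\section{Overview of Work}

We carry out this minimization for an ideal solution, in which molecules move independently except where a machine handles them.

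Theorem~\ref{thm:net} concerns any geometry, any finite set of relays and any deadline. It bounds the cost per bit by the solution of a recursion, and shows that the bound is exact for long messages carried by many dilute species. Theorem~\ref{thm:len} concerns the two-machine geometry of Eq.~\eqref{eq:bm} at a fixed density $\rho\ge1/\sO r^2$. It gives the minimum cost for every message length, up to absolute constants. The inverse-square law turns out to hold for all machines when the message is short, and to fail when it is long.

Both lower bounds rest on one observation. A machine cannot tell a departing molecule that will be captured from one that will be lost. Any information placed in the first kind therefore has a price in free energy carried away by the second.

Several ingredients come from earlier work. Our thinning lemma is a conditional, multivariate relative of an inequality of Yu~\cite{yu}. Our protocols use pulse-position coding~\cite{verdu,chae} and linear network coding~\cite{koetter}. Cut bounds and minimum-cost coding are known for packet erasure networks~\cite{dana,lun}, and recursions like ours occur in opportunistic routing~\cite{lott}. In those problems a channel and a price per packet are given, whereas here both must be derived from the second law. The Methods also use a discrete form of Gy\"ongy's mimicking construction~\cite{gyongy}.

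\section{Energetic cost of an arbitrary protocol}\label{sec:model}

We measure energy in $k_BT$ and information in nats. A cost per nat times $\ln2$ is a cost per bit.

\emph{The medium.} Time advances in ticks $t=0,1,\dots$. Molecules move independently on a countable set of sites with a substochastic transition matrix $P$; missing probability represents degradation. The background occupancies $m_x>0$ satisfy $mP\le m$, and a Poisson number of molecules with mean $(m-mP)_x$ appears at $x$ in each tick. Independent Poisson counts with means $m$ are then stationary. We write $\Poi(m)$ for this law, and the medium starts in it. There may be any finite number of species, each an independent copy of this system.

\emph{The machines.} Finitely many sites are \emph{ports}. Each belongs to one machine: the sender $I$, the receiver $O$, or a relay. A machine has access to every species at its sites, and we count each copy as a separate port. Machine $i$ also has a register $R_i$ with countably many states of equal energy.

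At each tick, before the molecules move, machine $i$ applies an arbitrary Markov kernel to its local state $X=(R_i,n_i)$, where $n_i$ lists the counts at its ports. Let $U(n_i)$ be minus the logarithm of the probability of $n_i$ under $\Poi(m)$, and let $H$ denote Shannon entropy. The only physical restriction is the second law~\cite{parrondo}: for every initial law of $X$,
\begin{equation}\label{eq:second}
\text{mean work}\ \ge\ \Delta\big[\EE\,U(n_i)-H(X)\big].
\end{equation}
Work may be negative. We allow permutations of the local states to be performed with equality, and our constructions use only these. We assume that registers have finite entropy and counts have finite second moments.

\emph{The task.} A message $M$ with $K$ possible values is stored in the sender's register. Initially the other registers are jointly independent of $M$, and the medium is independent of $M$ and the registers. The information delivered is $\MI=\MI(M;R_O)$, evaluated after the operations at the deadline $\tau$. The machines may keep working until any finite tick $t_f\ge\tau$, for instance to recover molecules. With $R$ the collection of all registers, the cost is the free energy consumed,
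\begin{equation}\label{eq:cost}
W=\text{total mean work}+H(R_{\rm final}\,|\,M)-H(R_{\rm initial}\,|\,M).
\end{equation}
The entropy terms charge for noise left in the registers, so blank memory is not a free fuel. Copies of the message are not charged.

\emph{The geometry.} Let $\gamma_{xy}(s)$ be the probability that a molecule at port $x$ next occupies a port after $s\ge1$ ticks, and that this port is $y$. For a machine $j$, let $\gamma_{xj}(s)$ be the sum over its ports. The probability that the molecule is lost is
\[
g_x=1-\sum_{y,s}\gamma_{xy}(s).
\]
Define $V_O(\theta)=0$ for $\theta=0,1,\dots$, and for $i\neq O$ define recursively
\begin{equation}\label{eq:V}
V_i(\theta)=\sup\Big\{v\ge0:\ \sum_j\sum_{s=1}^{\theta}\gamma_{xj}(s)\,\big(v-V_j(\theta-s)\big)_+\le g_x\ \text{ for every port $x$ of $i$}\Big\}.
\end{equation}
Thus $V_i(0)=\infty$ for $i\ne O$. By induction $V_i(\theta)$ is nonincreasing in $\theta$, and we write $V_i(\infty)$ for its limit. These numbers do not depend on $m$ or on the number of species.

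\section{Application to Networks of Machines}\label{sec:conv}

We now show that every protocol obeys $W\ge V_I(\tau)\MI$. For random counts $n$ and any random variable $Z$, write $\KL(n\|\mu\,|\,Z)$ for the relative entropy of the law of $n$ given $Z$ with respect to $\Poi(\mu)$, averaged over $Z$. Write $n^a$ for the counts obtained by keeping each molecule at $x$ independently with probability $a_x$.

\subsection{Dynamics seen from the ports}

When the operations at a tick end, let each molecule on a port $x$ draw its \emph{fate}. This is $(y,s)$ with probability $\gamma_{xy}(s)$, and loss with probability $g_x$. At tick $t$, let the array $A_t$ count the molecules that left a port earlier and are next due at port $y$ at tick $t'>t$. It has one cell for each pair $(y,t')$. Let $\mu_t$ be its mean when the machines do nothing.

The molecules found at port $y$ at tick $t$ are those due there, together with \emph{fresh} molecules making their first visit to any port. The fresh counts are independent Poisson variables, unaffected by the machines. By stationarity their means are
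\begin{equation}\label{eq:beta}
m_y-\sum_x\sum_{s\le t}m_x\gamma_{xy}(s)\ \ge\ \beta_y:=m_y-\sum_{x,s}m_x\gamma_{xy}(s).
\end{equation}

Let $n$ be the port counts after the operations at tick $t$, and put
\[
f_t(a)=\KL(n^a\|am\,|\,M,R,A_t).
\]
Lemma~\ref{lem:thin} supplies numbers $e_x(t)\ge0$ such that
\begin{equation}\label{eq:thin}
f_t(1)-f_t(1-g)\ge\sum_xg_xe_x(t),\qquad f_t(h+a)-f_t(h)\le\sum_xa_xe_x(t).
\end{equation}
The second inequality holds whenever $h,a\ge0$, $h+a\le1-g$, and $a$ vanishes where $g$ does.

\subsection{Bounding Dissipation}

Consider the free energy
\[
F=-H(R|M)+\KL(A_t,n\|\mu_t,m\,|\,M,R).
\]
It starts at $-H(R_{\rm initial}|M)$ and ends at no less than $-H(R_{\rm final}|M)$.

Suppose machine $i$ acts on $X$, and let $X'$ be the rest of $(R,A_t,n)$. Then $F$ is the sum of $\EE U(n_i)-H(X|M)$, of $\MI(X;X'|M)$, and of a term that depends only on the law of $(M,X')$. The operation cannot increase the second term and does not change the third. By Eq.~\eqref{eq:second}, applied for each message, $F$ rises by at most the mean work.

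After the operations, the chain rule gives
\[
F=-H(R|M)+\KL(A_t\|\mu_t\,|\,M,R)+f_t(1).
\]
The next array and port counts are generated from $(A_t,n^{1-g})$ by assigning fates to the surviving molecules and adding fresh ones. This kernel maps one Poisson reference law to the next. By data processing, $F$ falls by at least $f_t(1)-f_t(1-g)$. In particular $F$ stays finite. Summing over ticks,
\begin{equation}\label{eq:diss}
W\ \ge\ \sum_{t<t_f}\sum_xg_x\,e_x(t).
\end{equation}

\subsection{Bounding Transmission}\label{sec:cut}

Fix $0<\lambda<V_I(\tau)$. Call machine $j$, and its ports, \emph{downstream} at tick $t\le\tau$ if $V_j(\tau-t)<\lambda$, and \emph{upstream} otherwise. The receiver is always downstream and the sender never is. A machine that is upstream remains so.

Imagine an observer who sees the registers and ports of the downstream machines. The observer also sees each cell $(y,t')$ of $A_t$ for which $t'\le\tau$ and $y$ is downstream at $t'$. The observer's information about $M$ starts at zero, and is at least $\MI$ at the deadline. No operation increases it, since each acts either entirely on observed variables or entirely on unobserved ones.

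Now consider the motion from $t$ to $t+1\le\tau$. Call a fate $(y,s)$ \emph{useful} if $t+s\le\tau$ and $y$ is downstream at $t+s$. Write the probability of a useful fate as $h_x+a_x$, where $h$ is supported on downstream ports and $a$ on upstream ports. Then $h+a\le1-g$.

Let $Y_t$ consist of the observed registers, the observed cells and the useful molecules $n^h$. It is a random function of what the observer sees. The next observation is generated from $(Y_t,n^a)$ by a kernel that does not depend on $M$. So the information gained is at most
\begin{equation}\label{eq:gain}
\MI(M;n^a|Y_t)\le\KL(n^a\|am\,|\,M,Y_t)\le\KL(n^a\|am\,|\,M,R,A_t,n^h)=f_t(h+a)-f_t(h).
\end{equation}
The second inequality is convexity of relative entropy, and the equality is part of Lemma~\ref{lem:thin}.

\subsection{Cost per Bit}

Write $a_x^\lambda(t)$ to show the dependence on $\lambda$ and $t$. For a port $x$ of machine $i$, arrival at machine $j$ after $s$ ticks contributes to it exactly when $V_j(\tau-t-s)<\lambda\le V_i(\tau-t)$. By Eq.~\eqref{eq:V},
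\[
\int a_x^\lambda(t)\,d\lambda\le\sum_j\sum_{s\le\tau-t}\gamma_{xj}(s)\big(V_i(\tau-t)-V_j(\tau-t-s)\big)_+\le g_x,
\]
with the convention $(\infty-\infty)_+=0$. In particular, for almost every $\lambda$, $a^\lambda$ vanishes where $g$ does. For these $\lambda$, Eqs.~\eqref{eq:thin} and~\eqref{eq:gain} give $\MI\le\sum_{t<\tau}\sum_xa_x^\lambda(t)e_x(t)$. Integrating over $0<\lambda<V_I(\tau)$ and using Eq.~\eqref{eq:diss},
\begin{equation}\label{eq:main}
W\ \ge\ V_I(\tau)\,\MI .
\end{equation}

\section{Results}

The bound just obtained cannot be improved.

\begin{theorem}[Relays and deadlines]\label{thm:net}
In the model of Sec.~\ref{sec:model}:
\begin{enumerate}
\item[(a)] Every protocol satisfies $W\ge V_I(\tau)\MI$.
\item[(b)] If $V_I(\tau)<\infty$, there is a sequence of protocols for uniform messages with decoding error tending to zero and $W/\ln K\to V_I(\tau)$. Along this sequence $K$ and the number of species grow, and the background $m$ is scaled to zero.
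\item[(c)] Suppose there are no relays, and let $p_x(\tau)=\sum_{s\le\tau}\gamma_{xO}(s)$. Then $V_I(\tau)=\min_xg_x/p_x(\tau)$, over sender ports with $p_x(\tau)>0$, and (b) holds with $m$ fixed. If there is no deadline, $V_I(\infty)$ can be approached with one species.
\end{enumerate}
\end{theorem}

The optimal protocol in (b) spreads the message over several routes. Any machine with a lower value of $V$ makes use of whatever it happens to capture. The cost per nat equals the number of molecules lost per molecule delivered.

From here on the medium is the lazy simple random walk on $\mathbb Z^3$, with density $\rho$ for each species. The ports of the sender and receiver are lattice balls of radii $\sI$ and $\sO$, with centers a distance $r$ apart. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

\begin{theorem}[Message length]\label{thm:len}
There is an absolute constant $c_0$ such that the following holds. Suppose there are no relays, $c_0\le\sI,\sO\le r/c_0$ in lattice units, and $\rho\sO r^2\ge1$. For $K\ge2$, let $W^*(K)$ be the infimum of $W$ over protocols that deliver a uniform $K$-valued message with error probability at most $1/20$, using any duration and any number of species. Then
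\begin{equation}\label{eq:len}
W^*(K)\asymp\frac r{\sO}\,N\ln\Big(1+\frac{N}{\rho\sI\sO r}\Big),
\qquad\text{where}\quad N\ln\Big(1+\frac N{\rho\sO r^2}\Big)=\ln K .
\end{equation}
This order is attained with $K$ species within $3r^2$ ticks, or with one species and no deadline.
\end{theorem}

Equation~\eqref{eq:len} does not depend on the unit of length, so it holds uniformly as the lattice is refined. The scale $\rho\sO r^2$ is the Berg--Purcell count~\cite{bp} of background molecules that reach the receiver in one transit time. The number $N$ counts the signal molecules needed to stand out against them. Table~\ref{tab} lists the resulting regimes. They follow from $N\asymp\sqrt{kk_2}$ for $k\le k_2$, and from $\ln(1+N/k_2)\asymp\ln(1+k/k_2)$ for $k\ge k_2$.

\begin{table}[h]
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|}
\hline
Message length $k=\ln K$ & Order of the minimum cost per nat\\
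\hline
$k\le k_1$ & $\dfrac{r^2}{\sI\sO}$\\
\hline
$k_1\le k\le k_2$ & $\dfrac{r^2}{\sI\sO}\sqrt{\dfrac{k_1}{k}}\,\ln\Big(1+\dfrac k{k_1}\Big)$\\
\hline
$k\ge k_2$ & $\dfrac r{\sO}\Big(1+\dfrac{\ln(r/\sI)}{\ln(1+k/k_2)}\Big)$\\
\hline
\end{tabular}
\caption{The three regimes of Theorem~\ref{thm:len}, with $k_1=\rho\sI^2\sO$ and $k_2=\rho\sO r^2$.}
\label{tab}
\end{table}

The first row is the scaling of Eq.~\eqref{eq:bm}, now proved for all machines. It is a product of two ratios. The sender loses about $r/\sO$ molecules for each one delivered, and at rest the receiver sees about $r/\sI$ background molecules for each one from the sender. Long messages remove the second factor, because they can be sent in bursts that overwhelm the background. No choice of sender and receiver removes the first.

In two cases the recursion~\eqref{eq:V} can be evaluated explicitly.

\begin{corollary}[Point sender]\label{cor:point}
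Let the sender be a single site, with no relays. Let the lattice spacing tend to zero with $r>\sO$, the diffusion constant $D$ and the deadline $\tau$ fixed in physical units. Then
\[
V_I(\tau)\to\frac{r/\sO-1}{\mathrm{erfc}\big((r-\sO)/\sqrt{4D\tau}\big)} .
\]
\end{corollary}

For $r=1\,\mu$m, $\sO=10$ nm and a long deadline, this is $69\,k_BT$ per bit. Equation~\eqref{eq:bm} with $\sI=10$ nm gives about $8800\,k_BT$.

\begin{corollary}[A line of relays]\label{cor:line}
Place single-site machines at $0,d,\dots,\nu d$ on a lattice axis, with the receiver at $0$ and the sender at $\nu d$. Let $\sigma$ be the capture radius of a site, so that it is hit from distance $d$ with probability asymptotic to $\sigma/d$. For each fixed $\nu\ge1$, as $d\to\infty$,
\[
\Big(\frac6{\pi^2}-o(1)\Big)\frac d\sigma\ln(\nu+1)\le V_I(\infty)\le\big(2+o(1)\big)\frac d\sigma\ln(\nu+1).
\]
\end{corollary}

Direct transmission costs about $\nu d/\sigma$ per nat, and so do $\nu$ separate hops. The saving comes from molecules that skip over relays.

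\section{Outlook}

These results say when diffusion alone can account for a large cost per bit. A cell that must send a few bits directly to a distant target cannot escape the dependence on $r^2$, whatever machinery it uses at the two ends. The prefactor of Eq.~\eqref{eq:bm} applies when $\rho\sI^2\sO\gtrsim1$, which for 10 nm machines means a millimolar messenger. A system that can wait for long messages, or can place relays, faces a much lower floor.

The model has limits. Molecules do not interact outside the machines, so crowding and electrical signaling are not covered. We do not charge for building the machines, for erasing copies of the message, or for any flow that drives the medium. Such charges would preserve the lower bounds but could prevent their attainment. Our protocols use ideal operations and, for long messages, exponentially many species or time slots. They establish the floor and are not models of real pathways.

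Two questions remain open. We have not found the best constants in Theorem~\ref{thm:len}. With relays present, we also do not know whether $V_I(\tau)$ can be attained at a fixed background density.

\section{Methods}\label{sec:methods}

Here we prove the lower bound for messages of finite length, in a general medium without relays. Throughout this section $x$ denotes a sender port and $y$ a receiver port. Put $p_x=\sum_s\gamma_{xO}(s)$ and $\varphi(u)=(1+u)\ln(1+u)-u$.

\begin{proposition}\label{prop}
Suppose that positive constants $C,\varepsilon,B$ satisfy, for all $x,y,s$,
\begin{equation}\label{eq:hyp}
g_x\ge Cp_x,\qquad\sum_{x',s'}m_{x'}\gamma_{x'y}(s')\le\varepsilon\beta_y,\qquad B\gamma_{xy}(s)\le p_x\beta_y ,
\end{equation}
where $x'$ ranges over sender ports. Let $N\ln(1+N/B)=\ln K$ and $z=N/\varepsilon B$. Every protocol that delivers a uniform message with $K\ge2$ values and error at most $1/20$ has
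\[
W\ge\tfrac1{80}\,CN\ln(1+z).
\]
\end{proposition}

Write $W=\omega\,CN\ln(1+z)$ and suppose that $\omega<1/80$. We will show that the receiver learns too little.

\subsection{A substitute sender}

Repeat Sec.~\ref{sec:cut} with only the receiver downstream, counting every fate that ends at the receiver as useful. Now $Y_t$ consists of $R_O$, the cells of $A_t$ addressed to the receiver, and the molecules leaving the receiver whose next port is again the receiver's. Let $\xi_t$ count the useful molecules leaving the sender, and put $\alpha_x=m_xp_x$. Equations~\eqref{eq:thin}--\eqref{eq:gain} give
\begin{equation}\label{eq:budget}
\sum_{t<\tau}\KL(\xi_t\|\alpha\,|\,M,Y_t)\le\sum_{t<\tau}\sum_xp_xe_x(t)\le W/C .
\end{equation}

The state $Y_{t+1}$ is generated from $(Y_t,\xi_t)$ by a fixed kernel. In this kernel each molecule of $\xi_t$ draws an independent fate from $\kappa_x(y,s)=\gamma_{xy}(s)/p_x$. Replace the sender by a device that sees $(M,Y_t)$ and draws $\xi_t$ from its conditional law given these variables. By induction on $t$, the law of $(M,Y_t)$ is unchanged. So are the error probability and Eq.~\eqref{eq:budget}.

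Give the molecules of $\xi_t$ independent uniform times in $(t,t+1)$. This turns them into a point process, whose relative entropy with respect to a Poisson process of rates $\alpha_x$ equals that of the counts. We use the following standard fact~\cite{leonard}. A point process with finite relative entropy with respect to this Poisson process has predictable rates $\alpha_x(1+u_x)$, with $u_x\ge-1$, and the relative entropy equals $\EE\int\sum_x\alpha_x\varphi(u_x)\,dt$. Hence
\begin{equation}\label{eq:budget2}
\EE\int_0^\tau\sum_x\alpha_x\varphi(u_x)\,dt\le\omega N\ln(1+z).
\end{equation}

\subsection{Weak and strong emissions}

Put $u_x'=\min(u_x,z)$. Split the emissions at random into \emph{weak} ones, of rate $\alpha_x(1+u'_x)$, and \emph{strong} ones, of rate $\alpha_x(u_x-z)_+$. By Lemma~\ref{lem:phi}(ii) and Eq.~\eqref{eq:budget2}, the mean number of strong emissions is at most $\omega N$.

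Allow only $\lfloor N/4\rfloor$ strong emissions. If another is attempted, suppress it and set $u=0$ from then on. By Markov's inequality this happens with probability at most $4\omega<1/20$. The modified process has error at most $1/10$ and still obeys Eq.~\eqref{eq:budget2}. The binary entropy of $1/10$ is below $0.326$, so Fano's inequality gives, for every $K\ge2$,
\begin{equation}\label{eq:fano}
\MI(M;R_O)\ge\ln K-0.326-\tfrac1{10}\ln(K-1)\ge\tfrac12\ln K .
\end{equation}

\subsection{Hiding the emissions in the background}

By Eqs.~\eqref{eq:beta} and~\eqref{eq:hyp}, we may build the fresh arrivals at the receiver from three independent parts:
\begin{enumerate}
\item \emph{Decoys.} These leave each sender port at rate $\alpha_x/2\varepsilon$, with fates drawn from $\kappa_x$. They contribute a mean of at most $\beta_y/2$ to each cell $(y,t)$.
\item \emph{Reserves.} These are $\lfloor N/4\rfloor$ independent Poisson arrays, each with mean $2\beta_y/N$ in cell $(y,t)$.
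\item A Poisson remainder that brings each mean to its correct value.
\end{enumerate}

Merge the weak emissions with the decoys. With $\eta=2\varepsilon/(1+2\varepsilon)$, the merged stream has rate $(\alpha_x/\eta)(1+\eta u'_x)$. Each of its points has an independent fate, and is labeled real with probability $\eta(1+u'_x)/(1+\eta u'_x)$.

Suppose the $l$th strong emission occurs at port $x$ during $(t,t+1)$. Select each molecule in cell $(y,t+s)$ of the $l$th reserve with probability $B\kappa_x(y,s)/\beta_y$, which is at most one by Eq.~\eqref{eq:hyp}. These cells have not influenced the process so far. Given the past, the selected molecules therefore have a Poisson number with mean $\mu=2B/N$, and independent fates of law $\kappa_x$. They are also independent of the unselected molecules. Together with the strong emission they form a \emph{cloud} of size $1+\Poi(\mu)$, in which a uniformly chosen member is labeled real.

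Let $\mathbb P_M$ be the law of this whole construction given the message. Define $\mathbb Q_M$ by two changes. The merged stream has the constant rate $\alpha_x/\eta$, and each cloud consists of the selected reserve molecules alone. All other rules stay the same. In particular, points are labeled real by the same rules (an empty cloud has no real member), and the substitute sender computes $Y_t$ and $u$ from the points so labeled. Where its rule is undefined it uses $u=0$.

Under $\mathbb Q_M$, the molecules that reach the receiver from outside are those of a fixed Poisson stream, the reserves and the remainder. The sender affects only their labels, which the receiver does not see. The register $R_O$ is a function of these arrivals and of the receiver's own randomness, including the fates of the molecules that it releases. Its law under $\mathbb Q_M$ therefore does not depend on $M$. Consequently $\MI(M;R_O)$ is at most the mean relative entropy of $\mathbb P_M$ with respect to $\mathbb Q_M$.

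\subsection{The information that remains}

By the chain rule, this relative entropy has one contribution from each of the two changes. For a cloud of size $j$ the likelihood ratio is $j/\mu$. By Jensen's inequality each cloud contributes at most $\ln(1+1/\mu)$, so all clouds together contribute at most
\[
\frac N4\ln\Big(1+\frac N{2B}\Big)\le\frac14\ln K .
\]
For the merged stream, use Lemma~\ref{lem:phi}(iii), Eq.~\eqref{eq:budget2}, $\varphi(u')\le\varphi(u)$ and $\eta z\le2N/B$. Its contribution is
\[
\EE\int_0^\tau\sum_x\frac{\alpha_x}\eta\varphi(\eta u'_x)\,dt\le\omega N\ln(1+\eta z)\le2\omega\ln K .
\]
The total is less than $(\frac14+\frac1{40})\ln K$. This contradicts Eq.~\eqref{eq:fano} and proves Proposition~\ref{prop}.\qed

\appendix

\section{Guide to the appendices}

Theorem~\ref{thm:net}(a) is Eq.~\eqref{eq:main}. Appendix~\ref{app:prot} proves parts (b) and (c). Appendix~\ref{app:3d} proves Theorem~\ref{thm:len} and the two corollaries. Appendix~\ref{app:lem} contains three lemmas used throughout.

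\section{Optimal Protocols for Long Messages}\label{app:prot}

\subsection{Routing}

Give the node $(i,t)$ the value $V_i(\tau-t)$. Suppose $i\ne O$ and this value $v$ is finite. Let $S$ be the set of $(j,s)$ with $1\le s\le\tau-t$ and $V_j(\tau-t-s)\le v$. Some port $x$ of $i$ violates the constraint in Eq.~\eqref{eq:V} at every number larger than $v$. For this port, $\Gamma=\sum_S\gamma_{xj}(s)$ is positive, and
\begin{equation}\label{eq:node}
v\,\Gamma=g_x+\sum_S\gamma_{xj}(s)V_j(\tau-t-s).
\end{equation}

Send a unit flow from $(I,0)$. A node with inflow $\psi$ gets the weight $w=\psi/\Gamma$, and passes $w\gamma_{xj}(s)$ to $(j,t+s)$ for each $(j,s)\in S$. Flow enters only nodes of finite value, so all of it reaches the receiver by tick $\tau$. Multiplying Eq.~\eqref{eq:node} by $w$ and summing over nodes gives $\sum wg_x=V_I(\tau)$.

Fix $\delta>0$ and a large integer $\ell$. Let each node release $\lceil(1+\delta)\ell w\rceil$ molecules from its port, and give every molecule its own serial number. By the law of large numbers, with probability at least $1-\delta$ every link carries at least $\ell$ times its flow. The integral max-flow theorem then gives $\ell$ paths from $(I,0)$ to the receiver, no two sharing a molecule.

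Every machine collects all molecules that reach it until $t_f$. For large $t_f$, the mean number of released molecules never collected is at most $(1+\delta)\ell V_I(\tau)+c$, with $c$ independent of $\ell$.

\subsection{Coding}

Let $M$ be a uniform $\ell\times b$ matrix over a prime field $\mathbb F_q$. Each molecule carries a pair $(\chi,\chi M)$ with $\chi\in\mathbb F_q^\ell$. At $(I,0)$ the vectors $\chi$ are fixed coefficients. At any other node, each outgoing pair is a linear combination of the pairs that arrived at that node, with a fixed coefficient for each incoming and outgoing serial number.

For each pattern of fates with $\ell$ disjoint paths, some $\ell\times\ell$ minor of the received vectors is a nonzero polynomial in the coefficients. Indeed, it equals $\pm1$ when the coefficients route unit vectors along the paths. There are finitely many patterns up to tick $\tau$. So for large $q$, one choice of coefficients makes all these minors nonzero, and the receiver can then solve for $M$.

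The serial number and the pair are encoded in the species of the molecule. This takes $L$ species, where $L$ is $q^{\ell+b}$ times the number of serial numbers. Scale the background to $\zeta m$, with $\zeta=1/(L\ln L)$. Let $b\to\infty$ with everything else fixed, so that $\ln K\sim\ell\ln(1/\zeta)$.

\subsection{Cost per Bit}

At each tick a machine swaps its port counts into a blank register cell, and then adds the molecules that its register prescribes. Both steps can be implemented by permutations.

The fresh counts are $O(L)$ Poisson variables with means $O(\zeta)$. They all vanish with probability $1-o(1)$, so the error is at most $\delta+o(1)$. Their total entropy is $O(L\zeta\ln(1/\zeta))=O(1)$. Given $M$, the final registers are determined by these counts and by the fates up to $t_f$ of a fixed number of molecules. The entropy terms in Eq.~\eqref{eq:cost} are therefore $O(1)$.

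For the work, use
\[
U(n)-U(0)=\sum_x\big[\ln n_x!+n_x\ln(1/\zeta m_x)\big].
\]
Released molecules have distinct species, so each costs $\ln(1/\zeta)+O(1)$. Each collected molecule returns at least $\ln(1/\zeta)-O(1)$. Thus
\[
\limsup_{b\to\infty}\frac W{\ln K}\le(1+\delta)V_I(\tau)+\frac c\ell .
\]
Let $\ell\to\infty$ and $\delta\to0$. Part (a) and Fano's inequality give the matching lower limit. This proves Theorem~\ref{thm:net}(b).

\subsection{Two machines at fixed background}\label{app:burst}

Without relays, induction on $\theta$ shows that the terms $j=I$ in Eq.~\eqref{eq:V} vanish for $v\le\min_xg_x/p_x(\theta)$, while any larger $v$ violates a constraint. This gives the formula in (c). Let $x$ attain the minimum at $\theta=\tau$, and put $p=p_x(\tau)$.

Use $K$ species. At each tick both machines swap their port counts with stored $\Poi(m)$ samples. The one exception is at tick $0$, when the sample inserted at port $x$ in species $M$ has excess mean $E$. By Lemma~\ref{lem:swap}, as $E\to\infty$,
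\[
W=\Big(1-\sum_y\sum_{s\le t_f}\gamma_{xy}(s)\Big)E\ln E+O(E).
\]
The bracket tends to $g_x$ as $t_f\to\infty$.

By the deadline, the receiver has collected a Poisson number of each species. The mean is a constant $c$ for wrong species and $c+pE$ for the right one. Decode with the threshold $(1-\delta)pE$. The right species exceeds it with probability tending to one. Each wrong species does so with probability at most $\exp[-(1-\delta)pE\ln E+O(E)]$. So we may take $\ln K\sim(1-2\delta)pE\ln E$, and the cost per nat approaches $g_x/p$.

Without a deadline, give each message its own time slot in place of its own species. Between slots, let the machines swap at every tick during a long pause. By Lemma~\ref{lem:swap} the cost does not increase. The mean number of excess molecules collected in a later slot tends to zero as the pause grows, so the error changes arbitrarily little. This completes the proof of Theorem~\ref{thm:net}.

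\section{Diffusive Signaling in Three Dimensions}\label{app:3d}

\subsection{Setup}

We use these standard estimates for lazy simple random walk on $\mathbb Z^3$~\cite{lawler}:
\begin{itemize}
\item A ball of radius $\sigma\ge1$ is hit from distance $d\ge2\sigma$ with probability $\asymp\sigma/d$.
\item The probability of moving from $v$ to $v'$ in exactly $s$ steps is $\lesssim|v-v'|^{-3}$, uniformly in $s$.
\item The Green function $G(v,v')$ is asymptotic to a constant times $|v-v'|^{-1}$.
\end{itemize}
For large $d$, the first lower bound also holds for hitting within a time of order $d^2$. Indeed, by the local central limit theorem the mean time spent in the ball by then is $\gtrsim\sigma^3/d$, while the mean time spent there after a hit is $\lesssim\sigma^2$.

\subsection{Lower bound in Theorem~\ref{thm:len}}

For any port $x$, let $q_x$ be the probability that a walk from $x$ reaches distance $r/4$ from the center of its machine before it next occupies a port. From there it avoids both balls forever with probability at least $1/2$, if $c_0$ is large. Hence $g_x\asymp q_x$.

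Let $x$ be a sender port and $y$ a receiver port. From distance $r/4$ from the sender, the receiver is hit with probability $\asymp\sO/r$. It is hit after a return to the sender with probability $\lesssim\sI\sO/r^2$. So $p_x\asymp q_x\sO/r$, and we may take $C\asymp r/\sO$ in Eq.~\eqref{eq:hyp}.

The walk is symmetric, so $\gamma_{xy}(s)=\gamma_{yx}(s)$ and $\beta_y=\rho g_y\asymp\rho q_y$. For the same reason, the sum in the second condition of Eq.~\eqref{eq:hyp} equals $\rho\sum_s\gamma_{yI}(s)\lesssim\rho q_y\sI/r$. We may take $\varepsilon\asymp\sI/r$.

Finally, cut a path from $x$ to $y$ at two places: its first point at distance at least $r/4$ from the sender's center, and its last point at distance at least $r/4$ from the receiver's center. The initial pieces have total weight at most $q_x$. By symmetry, the final pieces have total weight at most $q_y$. The middle piece joins two given sites at least $r/3$ apart in a given number of steps. Hence $\gamma_{xy}(s)\lesssim q_xq_y/r^3$, and we may take $B\asymp\rho\sO r^2$.

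These constants work for any number of species. Changing $\varepsilon$ and $B$ by bounded factors changes $N$ and $\ln(1+N/\varepsilon B)$ by bounded factors. Proposition~\ref{prop} now gives the lower bound in Eq.~\eqref{eq:len}.

\subsection{Upper bound in Theorem~\ref{thm:len}}

Use $K$ species for $3r^2$ ticks. The sender swaps its port counts with stored Poisson samples every $\lceil\sI^2\rceil$ ticks, and the receiver does so every $\lceil\sO^2\rceil$ ticks. The samples have mean $\rho$, except that during the first $r^2$ ticks the sender's samples of species $M$ have mean $(1+u)\rho$. Here $u=c_1N/\rho\sI\sO r$, with $c_1$ a large constant. By Lemmas~\ref{lem:phi}(i) and~\ref{lem:swap},
\[
W\lesssim\rho\sI r^2\,u\ln(1+u),
\]
which has the order claimed.

Each inserted molecule is collected by the receiver with probability $\gtrsim\sO/r$. To see this, fix a large constant $\Lambda$ and take $c_0$ much larger. With probability bounded below, at the sender's next swap the molecule lies between $\Lambda\sI$ and $2\Lambda\sI$ from the sender's center. From there it reaches the ball of radius $\sO/2$ about the receiver's center within $r^2$ ticks with probability at least $c\,\sO/r$, where $c$ does not depend on $\Lambda$. It does so after revisiting the sender with probability $\lesssim\sO/\Lambda r$, which is less than half as much for large $\Lambda$. Having arrived, it stays in the receiver until the next swap with probability bounded below.

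The receiver's total count of each wrong species is thus Poisson with mean $b\asymp B:=\rho\sO r^2$. For the right species the mean is $b+E$, where $E\gtrsim c_1N$. Decode with the threshold $b+E/2$.

The definition of $N$ and the assumption $B\ge1$ give $N\ge1$ and $N^2\ge B\ln2$. By Chebyshev's inequality, the right species is missed with probability at most $4(b+E)/E^2$, which is at most $1/40$ for large $c_1$. By the Chernoff bound and Lemma~\ref{lem:phi}(i), a wrong species passes with probability at most
\[
e^{-b\varphi(E/2b)}\le\exp\Big[-\frac E4\ln\Big(1+\frac E{2b}\Big)\Big]\le K^{-7},
\]
once $c_1$ is so large that $E\ge28N$ and $E/2b\ge N/B$. The total error is at most $1/40+1/64<1/20$. Time slots can replace species as in Appendix~\ref{app:burst}. This proves Theorem~\ref{thm:len}.

\subsection{Point sender}

With lattice spacing $a$, a tick lasts $a^2/12D$. Let $\pi_x$ be the probability that a walk from the sender's site $x$ returns to $x$ before hitting the receiver. Consider the walk after its last such visit to $x$. It never hits the receiver with probability $g_x/(1-\pi_x)$, and it hits within time $\tau$ with probability $p_x(\tau)/(1-\pi_x)$.

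By transience, the number of ticks before this last visit is tight as $a\to0$. The two probabilities therefore converge to their values for Brownian motion,
\[
1-\frac{\sO}r\qquad\text{and}\qquad\frac{\sO}r\,\mathrm{erfc}\Big(\frac{r-\sO}{\sqrt{4D\tau}}\Big).
\]
Their ratio gives Corollary~\ref{cor:point}.

\subsection{A line of relays}

Number the machines $0,\dots,\nu$ and put $\gamma_{ij}=\sum_s\gamma_{ij}(s)$. The Green function restricted to the ports is the matrix $(1-\gamma)^{-1}$. Inverting it as $d\to\infty$ gives $\gamma_{ij}/g_i\sim\sigma/(|i-j|d)$ for $i\neq j$. For the trial values $v_i=c\,(d/\sigma)\ln(i+1)$ and $i\ge1$,
\[
\frac1{g_i}\sum_j\gamma_{ij}(v_i-v_j)_+\to c\,S_i,\qquad S_i=\sum_{j<i}\frac1{i-j}\ln\frac{i+1}{j+1}.
\]
Here $S_i$ is the sum of $-\ln v/(1-v)$ over $v=1/(i+1),\dots,i/(i+1)$, divided by $i+1$. This function is decreasing, is at least one, and has integral $\pi^2/6$ over $(0,1)$. So $1/2\le S_i\le\pi^2/6$.

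If $c<6/\pi^2$, then for large $d$ the trial values satisfy the constraints, and induction on $\theta$ in Eq.~\eqref{eq:V} gives $V_i(\theta)\ge v_i$. If $c>2$, they violate the constraints strictly, and induction on $i$ gives $V_i(\infty)\le v_i$. This proves Corollary~\ref{cor:line}.

\section{Lemmas}\label{app:lem}

\subsection{Relative entropy under thinning}

\begin{lemma}\label{lem:thin}
Let $n$ be random counts on a finite set, and let $f(a)=\KL(n^a\|am\,|\,Z)$, with $f(1)<\infty$. If $n^h$ and $n^a$ are disjoint thinnings of $n$, then
\begin{equation}\label{eq:chain}
f(h+a)-f(h)=\KL(n^a\|am\,|\,Z,n^h).
\end{equation}
For every $g$ with entries in $[0,1]$ there are numbers $e_x\ge0$ such that $f(1)-f(1-g)\ge\sum_xg_xe_x$, and such that $f(h+a)-f(h)\le\sum_xa_xe_x$ whenever $h,a\ge0$, $h+a\le1-g$, and $a$ vanishes where $g$ does.
\end{lemma}

\begin{proof}
The pair $(n^h,n^a)$ is obtained from its sum by the same binomial splitting under the true law and under the Poisson law. Its relative entropy is therefore $f(h+a)$, and the chain rule gives Eq.~\eqref{eq:chain}.

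If $h\le h'$, then $n^h$ is a further thinning of $n^{h'}$. By convexity of relative entropy, the right side of Eq.~\eqref{eq:chain} is nondecreasing in $h$. So the increments of $f$ are nonnegative and increase with the base point. In particular, along each coordinate $f$ is bounded and midpoint convex, hence convex.

Let $\mathbf 1_x$ be the unit vector at $x$. Put
\[
e_x=\frac{f(1-g+g_x\mathbf 1_x)-f(1-g)}{g_x},
\]
with $e_x=0$ if $g_x=0$. Pass from $1-g$ to $1$ one coordinate at a time. The increment at $x$ is at least $g_xe_x$, which gives the first inequality. Pass from $h$ to $h+a$ in the same way. The increment at $x$ is at most $f(1-g)-f(1-g-a_x\mathbf 1_x)$, and by convexity this is at most $a_xe_x$.
\end{proof}

\subsection{The Poisson rate function}

\begin{lemma}\label{lem:phi}
Let $z>0$ and $0<\eta<1$. Then:
\begin{enumerate}
\item[(i)] $\frac12u\ln(1+u)\le\varphi(u)\le u\ln(1+u)$ for $u\ge0$;
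\item[(ii)] $(u-z)_+\ln(1+z)\le\varphi(u)$ for $u\ge-1$;
\item[(iii)] $\varphi(\eta u)/\eta\le\varphi(u)\ln(1+\eta z)/\ln(1+z)$ for $-1\le u\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\varphi(u)=\int_0^u\ln(1+v)\,dv$. The integrand is increasing and concave, which gives (i) and (ii). Similarly $\varphi(\eta u)/\eta=\int_0^u\ln(1+\eta v)\,dv$. The function $w\mapsto\ln(1-\eta+\eta e^w)$ is convex and vanishes at zero. Hence the positive ratio $\ln(1+\eta v)/\ln(1+v)$ increases with $v$. Bounding it by its value at $z$ gives (iii).
\end{proof}

\subsection{The cost of swapping Poisson samples}

\begin{lemma}\label{lem:swap}
Suppose that, given $M$, the registers hold independent Poisson samples, and the machines swap port counts with unused samples on a fixed schedule. Suppose each sample inserted at $x$ has mean $m_x+E$ for some excess $E\ge0$. Then, given $M$, the collected samples are independent and Poisson. One collected at $y$ has mean $m_y+E'$, where $E'$ is the mean number of excess molecules that it captures. Averaged over $M$,
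\[
W=\sum_{\rm inserted}m_x\,\varphi(E/m_x)-\sum_{\rm collected}m_y\,\varphi(E'/m_y).
\]
\end{lemma}

\begin{proof}
All molecules come from independent Poisson sources, move independently, and end in at most one collected sample. So the collected samples are independent and Poisson. Split each inserted sample into background and excess. The background alone keeps the medium stationary, which gives the means.

A swap requires mean work $\EE U(\text{inserted})-\EE U(\text{collected})$. It contributes $H(\text{collected})-H(\text{inserted})$ to the entropy terms of Eq.~\eqref{eq:cost}. For a Poisson sample of mean $m+E$, the quantity $\EE U-H$ is its relative entropy with respect to $\Poi(m)$, which equals $m\varphi(E/m)$.
\end{proof}

\end{document}
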